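# Limits of Rewiring for Transferability on Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph convolutional networks with Laplace transform filters transfer between graphs whose diffusion flows are close in operator norm. We study how few edges a directed graph can keep while staying close in this sense. For $N$ unit-weight nodes and absolute error $N^{-1/2}\le\varepsilon\le 1/100$, an explicit directed graph needs $\Omega(N^{3/2}/\varepsilon)$ edges however it is rewired. Undirected graphs need only $O(N/\varepsilon^2)$. Conversely, every directed graph has a reweighted subgraph that attains the lower bound, up to a factor polylogarithmic in $N$ and in the time span to be covered. This span is the largest jump rate times the shorter of the time horizon and the graph's settling time.

## 1. Introduction

Spectral graph convolutional networks propagate features with functions $\psi(L)$ of a graph Laplacian. They can be defined on directed as well as undirected graphs (Koke & Cremers, 2024). Koke et al. (2024) showed that if the filters are Laplace transforms, such networks are **transferable** between graphs with similar diffusion flows $e^{-tL}$. Their examples include deleting one edge of a clique, rewiring a well-connected undirected subgraph, and coarse-graining. Later work develops the last of these (Koke, 2026; Koke et al., 2026).

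We ask how far such modifications can go: **how few edges can a graph have while remaining diffusion-similar to a given one?**

For undirected graphs, spectral sparsification shows that $O(N/\varepsilon^2)$ edges suffice (Spielman & Teng, 2011; Batson et al., 2012). Near-linear sparsifiers also exist for directed graphs (Cohen et al., 2017; Anand, 2026; Peng et al., 2026), and some preserve all powers of the random walk (Ahmadinejad et al., 2023). Those guarantees on long walks use a norm weighted by the stationary distribution. Transferability uses the given node weights, and the two norms can differ by an arbitrarily large factor.

The closest results in the relevant norm concern entrywise matrix sparsification. A single stochastic matrix can be approximated with $O(N^{3/2}/\varepsilon)$ entries (Arora et al., 2006; see Braverman et al., 2021, for lower bounds). This does not give one sparse generator whose flow stays accurate over time. Other objectives have also been studied. Fitz-Gibbon et al. (2026) minimize the typical trajectory error, and Yoshida (2026) obtains the exponent $3/2$ for a nonlinear energy on simple Eulerian graphs.

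**Contributions:** For unit node weights and a small fixed error, we prove the following.

- Some directed graphs need $\Omega(N^{3/2})$ edges, even if new edges and arbitrary weights are allowed (Theorem 3.2).
- Every directed graph needs at most $N^{3/2}\operatorname{polylog}N$ edges, provided the time span is polynomial in $N$ (Theorem 3.3). We know of no earlier subquadratic bound in this setting.
- The lower bound survives coarse-graining, auxiliary nodes and signed weights, at the cost of a factor $\log N$. Even small *relative* error can require $\Omega(N^{4/3}/\log N)$ parameters (Theorem 3.5).

The first two results also give matching dependence on the error and on the node weights.

## 2. Preliminaries

**Weighted directed graphs:** A graph $G$ has $N\ge2$ nodes, node weights $\mu_i>0$ and edge weights $A_{ij}\ge0$ for $i\neq j$. With the *rates* $w_{ij}=A_{ij}/\mu_i$, its Laplacian is
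$$(Lf)(i)=\sum_j w_{ij}\,(f(i)-f(j)).$$
This is the in-degree Laplacian of Koke et al. (2024). Their out-degree Laplacian is the adjoint of this operator on the reversed graph, so our results cover it too. A *reweighted subgraph* keeps the weighted nodes and places arbitrary positive weights on a subset of the edges.

**Feature spaces:** We normalize $\min_i\mu_i=1$ and call $\mathcal V=\sum_i\mu_i$ the *volume*. Unit node weights give $\mathcal V=N$. We write $\|f\|^2=\sum_i\mu_i f(i)^2$ and take operator norms and adjoints with respect to this norm. The Euclidean norm is $|f|\le\|f\|$. If $\|B\|_\infty$ is the largest absolute row sum of $B$, then
$$\|B\|\le\sqrt{\mathcal V}\,\|B\|_\infty. \tag{1}$$

**Diffusion flows:** The matrix $P_t=e^{-tL}$ describes a walk that jumps from $i$ to $j$ at rate $w_{ij}$, and we orient edges along this walk. The limit $P_\infty$ exists and is idempotent. We define the largest jump rate, the *settling time* and the *time span* by
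$$d=\max_i\sum_jw_{ij},\qquad \tau=\min\{t:\|P_t-P_\infty\|_\infty\le\tfrac12\},\qquad \kappa_T=2+d\min\{T,\tau\}.$$

**Laplace transform filters:** These are the filters $\psi(L)=\int_0^\infty P_t\,d\hat\psi(t)$, where $\hat\psi$ is a measure of finite total variation $\|\hat\psi\|_1$. Examples are exponentials $e^{-tL}$ and powers of resolvents $(L+\lambda)^{-1}$ with $\lambda>0$.

Throughout, $c$ and $C$ are positive absolute constants.

## 3. Edge Budgets for Diffusion Similarity

**Definition 3.1.** For graphs on the same weighted nodes and $T\in(0,\infty]$, let
$$D_T(G,\tilde G)=\sup_{0\le t\le T}\|P_t-\tilde P_t\|.$$

The similarity condition of Koke et al. (2024) is $D_\infty\ll1$.

If $G$ is undirected, Batson et al. (2012) provide a reweighted subgraph with $O(N/\varepsilon^2)$ edges and $(1-\varepsilon)L\preceq\tilde L\preceq(1+\varepsilon)L$. Duhamel's formula and the bound $\int_0^\infty\|L^{1/2}P_sf\|^2ds\le\frac12\|f\|^2$, applied to both graphs, then give $D_\infty\le\varepsilon/(2\sqrt{1-\varepsilon})$. In particular, almost all edges of a large clique can be removed.

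Now join each of $a$ sources to each of $k$ sinks by a one-way edge. With unit node weights, deleting a single edge costs only $O(1/k)$ in $D_\infty$. Nevertheless, when $k$ is at most a small multiple of $\sqrt a/\varepsilon$, half of the edges must stay.

**Theorem 3.2.** Let $G$ have $a$ sources of node weight $\theta\ge1$, $k$ sinks of node weight $1$, a unit-weight edge from each source to each sink, and any number of isolated nodes. Assume $\varepsilon\le1/10$, $k\le\sqrt{a\theta}/(100\varepsilon)$ and $T\ge1/d$. Then every directed graph $\tilde G$ with $D_T(G,\tilde G)\le\varepsilon$ contains at least half of the $ak$ edges of $G$.

**A matching upper bound:** Our main theorem says that no graph is substantially worse than this example, as long as its time span is moderate.

**Theorem 3.3.** Let $G$ be any directed graph, $T\in(0,\infty]$ and $0<\varepsilon\le1/10$. Some reweighted subgraph $\tilde G$ satisfies $D_T(G,\tilde G)\le\varepsilon$ and has at most
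$$C\log^C(N\kappa_T)\cdot\frac{N\sqrt{\mathcal V}}{\varepsilon}\quad\text{edges.}$$

**Corollary 3.4.** Let $\varepsilon\le1/100$, $\mathcal V\ge N$ and $K\ge4$. Consider directed graphs with $N$ nodes, volume $\mathcal V$ and $\kappa_\infty\le K$. Up to a factor $C\log^C(NK)$, the worst-case number of edges needed for $D_\infty\le\varepsilon$ is
$$\min\{N^2,\;N\sqrt{\mathcal V}/\varepsilon\}.$$

Theorem 3.2 and the corollary are proved in Appendix A, and Theorem 3.3 in Appendices B–D.

The difficulty in Theorem 3.3 is that directed diffusion can collect all mass at one node, which amplifies errors by $\sqrt{\mathcal V}$. With $k$ edges per node, the usual sampling accuracy $k^{-1/2}$ is then useless, and we need accuracy $1/k$ at all times. We obtain it from coalescing random walks, which show that the large directions of all the matrices $P_t$ lie near one low-dimensional space. Two entropy estimates keep the errors from accumulating along long walks.

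Several tools are borrowed. Sparsifying along directions in which a matrix potential is nearly flat follows the discrepancy approach (Reis & Rothvoss, 2020; Lau et al., 2024). Stationary rescaling, expander decomposition and degree-preserving perturbations are standard (Spielman & Teng, 2011; Cohen et al., 2017; Chu et al., 2018; Ahmadinejad et al., 2023). Lemma B.2 adapts the entropy method of Benjamini et al. (2015), and Lemma B.3 uses the Rademacher–Menshov dyadic argument.

**Single Filter Transferability:** Splitting the Laplace integral at $T$ and using (1) gives
$$\|\psi(L)-\psi(\tilde L)\|\le\|\hat\psi\|_1D_T(G,\tilde G)+2\sqrt{\mathcal V}\,|\hat\psi|((T,\infty)).$$
For a fixed finite bank of exponential or resolvent filters, the horizon $T=O(\log(\mathcal V/\varepsilon))$ therefore suffices. If $d\le N^{O(1)}$, then $(N\sqrt{\mathcal V}/\varepsilon)\operatorname{polylog}N$ edges preserve the whole bank to accuracy $O(\varepsilon)$, whatever the settling time. This filter error is the input to the network bound of Koke et al. (2024, Theorem 3.9).

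**Beyond Rewiring:** The bidirectional setting of Koke et al. (2024) allows a different node set, together with translation maps $J$ and $\tilde J$. We call a triple of real matrices $(\tilde L,J,\tilde J)$ a *surrogate of size $m$* if it has at most $m$ nonzero entries in total. Here $\tilde L$ may be any square matrix, of any order, with spectrum in $\{\operatorname{Re}z\ge0\}$.

**Theorem 3.5.** Let $N\ge C$, and let all node weights equal $1$.

(a) For each integer $1\le k\le N/2$, there is an $N$-node directed graph for which every surrogate of size at most $cNk/\log N$ satisfies
$$\|(L+1)^{-1}-\tilde J(\tilde L+1)^{-1}J\|\ge c\sqrt N/k.$$

(b) There is an $N$-node directed graph for which every surrogate of size at most $cN^{4/3}/\log N$ satisfies
$$\sup_{t\ge0}\|P_t-\tilde Je^{-t\tilde L}J\|\ge c\,\sup_{t\ge0}\|P_t\|.$$

Taking $k$ of order $\sqrt N/\varepsilon$ in (a) shows that the obstruction already affects a single resolvent filter. Part (b), whose graph has exponentially varying rates, shows that measuring relative error does not restore near-linear size. Appendix E contains the proof.

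## 4. Conclusion

For unit node weights, small fixed error and polynomial time span, the edge budget for diffusion similarity has exponent $3/2$ on directed graphs, compared with $1$ on undirected graphs.

Three questions remain open. First, $\kappa_\infty$ can be exponential in $N$, in which case Theorem 3.3 says nothing for $T=\infty$. We do not know whether this dependence can be removed. Second, our upper bound is an existence result, and we give no efficient algorithm. Third, we have no matching upper bound for relative error.

## A. Proof of Theorem 3.2 and Corollary 3.4

*Proof of Theorem 3.2.* Rescale time so that $d=1$. For any positive $b\ge\tilde d$, the matrix $K=I-\tilde L/b$ is stochastic, and
$$\tilde P_t=e^{-bt}\sum_{l\ge0}\frac{(bt)^l}{l!}K^l. \tag{2}$$

We first show $\tilde d\le4$. Otherwise take $b=\tilde d$, $t=1/\tilde d$, and a node $i$ whose total rate is $\tilde d$. Then $K_{ii}=0$, so $\tilde P_t(i,i)\le1-e^{-1}$. On the other hand, $P_t(i,i)\ge e^{-1/4}$. The difference exceeds $1/10$, which is impossible because diagonal entries are bounded by the operator norm.

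Now take $b=4$ and $t=1/16$. Suppose $\tilde G$ lacks the edge from a source $x$ to a sink $y$. The terms $l=0,1$ of (2) vanish at $(x,y)$, so
$$\tilde P_{2t}(x,y)\ge4e^{-4t}\tilde P_t(x,y)\ge3\tilde P_t(x,y).$$
In $G$ we have $P_t(x,y)=(1-e^{-t})/k\ge1/(17k)$ and $P_{2t}(x,y)\le2P_t(x,y)$. Hence the matrix
$$B=(\tilde P_{2t}-P_{2t})-3(\tilde P_t-P_t)$$
satisfies $B(x,y)\ge1/(17k)$, while $\|B\|\le4\varepsilon$. If $q$ edges into $y$ are missing, then
$$q\theta/(17k)^2\le\|Be_y\|^2\le16\varepsilon^2.$$
Thus $q\le(68k\varepsilon)^2/\theta<a/2$. □

*Proof of Corollary 3.4.* The upper bound follows from Theorem 3.3, since $G$ itself has at most $N^2$ edges.

For the lower bound, let $a=\lceil N/2\rceil$, give all other nodes weight $1$, and choose $\theta$ so that the volume is $\mathcal V$. Then $a\theta\ge\mathcal V/2$. Apply Theorem 3.2 with
$$k=\min\{\lfloor N/2\rfloor,\lfloor\sqrt{a\theta}/(100\varepsilon)\rfloor\}\ge1.$$
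This graph has $\|P_t-P_\infty\|_\infty=2e^{-dt}$, so $\kappa_\infty<4$. □

## B. Three Estimates for Directed Diffusion

The first estimate says that a walk's density varies little across edges, relative to a suitable reference measure.

**Lemma B.1.** Let $d\le1$, $T\ge2$ and $\pi^\top=N^{-1}\mathbb 1^\top(I+TL)^{-1}$. Then $\pi$ is a probability vector with $\pi_i\ge1/(2NT)$. For every node $x$, the function $r_s(i)=\sqrt{P_s(x,i)/\pi_i}$ satisfies
$$\int_0^T\sum_{i,j}\pi_iw_{ij}\,(r_s(i)-r_s(j))^2\,ds\le1+\log(2NT).$$

*Proof.* The matrix $(I+TL)^{-1}$ is stochastic. The equation $\pi^\top(I+TL)=\mathbb 1^\top/N$ gives $(1+T)\pi_i\ge1/N$. It also gives $-\pi^\top L\le\pi^\top/T$ entrywise.

The relative entropy $h(s)=\sum_i\pi_ir_i^2\log r_i^2$ is nonnegative, and $h(0)\le\log(2NT)$. For $s>0$, the support of $r_s$ is the set of nodes reachable from $x$. Terms with $r_i=0$ are read as zero below. Using $\log z\le z-1$, we find
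$$h'(s)=2\sum_{i,j}\pi_iw_{ij}r_i^2\log\frac{r_j}{r_i}\le\sum_{i,j}\pi_iw_{ij}\big[-(r_i-r_j)^2+r_j^2-r_i^2\big].$$
The last two terms sum to $-\pi^\top L(r^2)\le1/T$. Integrating over $[0,T]$ proves the claim. □

The second estimate says that the neighbours of a frequently revisited node have similar futures.

**Lemma B.2.** For every node $i$ and every $\sigma\ge0$,
$$\Big(\int_0^\sigma P_s(i,i)\,ds\Big)\sum_jw_{ij}\,\|P_\sigma(j,\cdot)-P_\sigma(i,\cdot)\|_1^2\le2\log N.$$

*Proof.* Let $h(s)=\sum_{a,y}P_s(i,a)\,P_{\sigma-s}(a,y)\log P_{\sigma-s}(a,y)$. Then $h(0)\ge-\log N$ and $h(\sigma)=0$. Differentiation gives
$$h'(s)=\sum_{a,j}P_s(i,a)\,w_{aj}\,\mathrm{KL}\big(P_{\sigma-s}(j,\cdot)\,\|\,P_{\sigma-s}(a,\cdot)\big).$$
Keep only the terms with $a=i$. By Pinsker's inequality and contraction in $\ell^1$, each remaining divergence is at least $\frac12\|P_\sigma(j,\cdot)-P_\sigma(i,\cdot)\|_1^2$. Now integrate. □

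The third estimate controls all times with one quadratic form of small trace.

**Lemma B.3.** Let $B$ be a real matrix with $N$ columns and with rows $B_j$. Put $\ell=1+\lceil\log_2N\rceil$. There is $Z\succeq0$ with $\operatorname{tr}Z\le2\ell^2\sum_j\|B_j\|_1^2$ such that
$$|z^\top BP_t|^2\le z^\top Zz\qquad\text{for all }z\text{ and all }t\ge0.$$

*Proof.* Start one walker at every node. Give each edge $(i,j)$ an independent Poisson clock of rate $w_{ij}$. When it rings, move all walkers at $i$ to $j$. Let $\Gamma_t(a,y)$ indicate that walker $a$ is at $y$ at time $t$, so that $\mathbb E\Gamma_t=P_t$.

Groups of walkers that share a node can only merge. Any two groups, taken at any times, are therefore disjoint or nested. In each realization we can thus order the walkers so that every group that ever occurs is an interval.

Each interval is a disjoint union of at most $2\ell$ dyadic intervals, and the groups at a fixed time are disjoint. By Cauchy–Schwarz,
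$$|z^\top B\Gamma_t|^2=\sum_{\text{groups }U}(z^\top B\mathbb 1_U)^2\le2\ell\sum_{\text{dyadic }I}(z^\top B\mathbb 1_I)^2.$$
Set $Z=2\ell\,\mathbb E\sum_I(B\mathbb 1_I)(B\mathbb 1_I)^\top$ and apply Jensen's inequality. For the trace, each of the $\ell$ dyadic levels contributes at most $\sum_j\|B_j\|_1^2$ to $\sum_I|B\mathbb 1_I|^2$. □

## C. Perturbations that Barely Affect Diffusion

In this appendix $d\le1$ and $2\le T<\infty$. We set $\Lambda=\log(NT)$ and $\delta=1/(N^2T)$. The notation $a\lesssim b$ means $a\le C\Lambda^Cb$.

**Proposition C.1.** There is an absolute constant $C_0$ with the following property. Suppose $m\ge C_0\Lambda N$ and at least $m/2$ edges have rate at least $\delta$. Then there is a centred Gaussian matrix $\Delta$, supported on these edges and with zero row sums, such that
$$\mathbb E\sum_e(\Delta_e/w_e)^2\ge\frac m{C_0\Lambda}. \tag{3}$$
Moreover, let $X_t$ and $Y_t$ be the first and second derivatives of $\theta\mapsto e^{-t(L-\theta\Delta)}$ at $0$. For all $t\le T$,
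$$\|\mathbb EX_t^*X_t\|^{1/2},\quad\|\mathbb EX_tX_t^*\|^{1/2},\quad\|\mathbb EY_t\|\;\le\;\alpha:=C\Lambda^C\frac{N\sqrt{\mathcal V}}m. \tag{4}$$

*Proof.* Steps 1–4 construct $\Delta$, and Steps 5–6 prove (4).

**Step 1: Clusters.** Take $\pi$ from Lemma B.1. On the edges in question, $\pi_iw_{ij}\in[\delta/(2NT),1]$. So there is $\omega>0$ such that a set $E_0$ of at least $m/(C\Lambda)$ of them satisfies
$$\omega\le\pi_iw_{ij}<2\omega.$$
View $E_0$ as an undirected bipartite graph, with a *tail* copy and a *head* copy of each node. Put $k=|E_0|/(8N)$ and $\phi=1/(8\log_2(2|E_0|))$. Repeat the following operations as long as possible:

- Delete a vertex of degree less than $k$.
- Delete the edges of a cut of conductance less than $\phi$ in some component.

The first operation removes at most $2Nk=|E_0|/4$ edges in total. For the second, charge $\phi$ to every edge endpoint on the side of smaller total degree. An endpoint is charged at most $\log_2(2|E_0|)$ times, so this also removes at most $|E_0|/4$ edges.

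The remaining set $E$ has $|E|\ge|E_0|/2$. For large $C_0$ we have $|E|\ge10N$ and $k\ge1$. We also have $|E|\ge k^2$ and $1/k\lesssim N/m$.

Call the components of $E$ *clusters*, and write $k_v\ge k$ for the degree of a vertex $v$. Lift each function $g$ on the nodes to both copies. Let $\bar g$ denote its degree-weighted mean on the cluster containing the edge or vertex under consideration. Cheeger's inequality (Chung, 1997) gives, on each cluster,
$$\sum_vk_v|g_v-\bar g|^2\le\frac2{\phi^2}\sum_{ij}|g_i-g_j|^2. \tag{5}$$
Applied coordinatewise, this holds for functions with values in a Hilbert space, whose norm we also write as $|\cdot|$.

For a start node $x$, take $r=r^x$ from Lemma B.1. For each tail $i$, define
$$\beta_i=\beta_i(x)=\omega\int_0^T(r_i-\bar r)^2ds.$$
Lemma B.1 and (5) yield
$$\sum_ik_i\beta_i\lesssim1,\qquad\text{and hence}\qquad\sum_i\beta_i\lesssim1/k. \tag{6}$$

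**Step 2: Energies.** Fix $t\le T$. Integrals without limits now run over $s\in[0,t]$. For a Hilbert-valued function $g_s(i)$, put
$$Q_x(g)=\int\sum_{i,j}P_s(x,i)w_{ij}|g_j-g_i|^2,\qquad\hat Q_x(g)=\omega\int\sum_{ij\in E}(r_i+\bar r)^2|g_j-g_i|^2.$$
On $E$ we have $\omega r_i^2\le P_s(x,i)w_{ij}$. Also
$$(r_i+\bar r)^2\le8r_i^2+2(r_i-\bar r)^2. \tag{7}$$
Together with (6), this gives
$$\hat Q_x(g)\lesssim Q_x(g)+\sup_{s,i}|g_s(i)|^2. \tag{8}$$
If $\partial_sg=Lg-q$, then differentiating $\sum_iP_s(x,i)|g_s(i)|^2$ and integrating shows
$$Q_x(g)\le\max_i|g_t(i)|^2+2\int\sum_iP_s(x,i)\langle g_i,q_i\rangle. \tag{9}$$
In particular, if $u_s=P_{t-s}f$ with $\max_i|f(i)|\le1$, then
$$\hat Q_x(u)\lesssim1. \tag{10}$$

**Step 3: A subspace for each tail.** Let $\mathcal N_i$ be the set of $k_i$ heads adjacent to the tail $i$. Define
$$\nu_i(\sigma)=1+\frac{k_i\omega}{\pi_i}\int_0^\sigma P_s(i,i)\,ds.$$
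This function is continuous and increasing. It satisfies $\nu_i(T)\le1+T$, because $\omega/\pi_i\le w_{ij}$ for $j\in\mathcal N_i$.

For each integer $l\ge0$ with $2^l\le\nu_i(T)$, choose $\sigma_l$ with $\nu_i(\sigma_l)=2^l$. Let $B^{(l)}$ have the rows $P_{\sigma_l}(j,\cdot)-P_{\sigma_l}(i,\cdot)$ for $j\in\mathcal N_i$. Lemma B.2 gives
$$2^l\sum_j\|B^{(l)}_j\|_1^2\le4k_i+2k_i\log N.$$
Let $Z_l$ be the matrix that Lemma B.3 provides for $B^{(l)}$. Then $Z=\sum_l2^lZ_l$ has $\operatorname{tr}Z\lesssim k_i$.

Let $S_i\subset\mathbb R^{\mathcal N_i}$ be the orthogonal complement of the constants and of all eigenvectors of $Z$ with eigenvalue above $10\operatorname{tr}Z/k_i$. Its codimension is at most $1+k_i/10$.

Take $\sigma\le T$, and let $l$ satisfy $2^l\le\nu_i(\sigma)<2^{l+1}$. For a unit vector $z\in S_i$ and $|f|\le1$,
$$\Big(\sum_{j\in\mathcal N_i}z_j(P_\sigma f)(j)\Big)^2=(z^\top B^{(l)}P_{\sigma-\sigma_l}f)^2\le2^{-l}z^\top Zz\lesssim\frac1{\nu_i(\sigma)}.$$
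Write $\Pi_i$ for restriction to $\mathcal N_i$ followed by orthogonal projection onto $S_i$. We have shown that
$$|\Pi_iP_\sigma f|^2\lesssim1/\nu_i(\sigma)\qquad(|f|\le1,\ \sigma\le T). \tag{11}$$

We also need the bound
$$\int\frac{\omega r_i^2}{\nu_i(t-s)}\lesssim\frac1{k_i}. \tag{12}$$
By the strong Markov property, the expected time spent at $i$ during any window of length $\sigma$ is at most $\int_0^\sigma P_s(i,i)\,ds$. The times $s$ with $2^l\le\nu_i(t-s)<2^{l+1}$ lie in a window whose length satisfies $\nu_i(\sigma)\le2^{l+1}$. They therefore contribute at most $2/k_i$ to (12). There are $O(\Lambda)$ values of $l$.

**Step 4: The perturbation.** Call a tail $i$ *bad* if $\sum_x\mu_x\beta_i(x)$ exceeds
$$b=\frac{10}{|E|}\sum_{i'}k_{i'}\sum_x\mu_x\beta_{i'}(x)\lesssim\frac{\mathcal V}{k^2}.$$
Bad tails carry at most $|E|/10$ edges. Let $S\subset\mathbb R^E$ consist of the arrays $\xi$ such that

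- row $i$ lies in $S_i$,
- every column sums to zero, and
- the rows of bad tails vanish.

These are at most $2N+|E|/5$ linear constraints, so $\dim S\ge|E|/2$.

Let $\xi$ be a standard Gaussian vector on $S$, and set $\Delta_{ij}=\omega\xi_{ij}/\pi_i$. Since $|\Delta_e/w_e|\ge|\xi_e|/2$, the left side of (3) is at least $|E|/8$. This proves (3) for large $C_0$. For every deterministic array $a$ with rows $a_i$,
$$\mathbb E\Big(\sum_{ij}a_{ij}\xi_{ij}\Big)^2\le\sum_{i\text{ not bad}}|\Pi_ia_i|^2\le\sum_{i\text{ not bad}}|a_i|^2. \tag{13}$$

**Step 5: The first derivative.** Let $\|f\|\le1$, so that $|f|\le1$. Put $u_s=P_{t-s}f$ and
$$\zeta_i=\sum_j\xi_{ij}u_j=\sum_j\xi_{ij}(u_j-u_i).$$
Since the column sums vanish, the $\zeta_i$ sum to zero over the tails of each cluster. From $X_t=\int P_s\Delta P_{t-s}$ we get
$$(X_tf)(x)=\omega\int\sum_ir_i^2\zeta_i=\omega\int\sum_i(r_i-\bar r)(r_i+\bar r)\zeta_i. \tag{14}$$
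Apply (13) and Cauchy–Schwarz in time, and then (7), (11), (12) and (6):
$$\mathbb E(X_tf)(x)^2\le\sum_i\beta_i\,\omega\!\int(r_i+\bar r)^2|\Pi_iu_s|^2\lesssim\sum_i\beta_i\Big(\frac1{k_i}+\beta_i\Big)\lesssim\frac1{k^2}. \tag{15}$$
Summing with the weights $\mu_x$ gives $\|\mathbb EX_t^*X_t\|\lesssim\mathcal V/k^2$.

For the adjoint, let $\|g\|\le1$. Since all $\mu_i\ge1$, we have $\|X_t^*g\|\le|\sum_x\mu_xg_xX_t(x,\cdot)|$. The row $X_t(x,\cdot)$ is given by (14), with the vector-valued function $U_s(j)=P_{t-s}(j,\cdot)$ in place of $u$. Apply (13) to each coordinate, and then Cauchy–Schwarz in $(x,s)$:
$$\begin{aligned}\mathbb E\|X_t^*g\|^2&\le\sum_{\substack{ij\in E\\ i\text{ not bad}}}\Big(\sum_x\mu_x\beta_i(x)\Big)\sum_x\mu_xg_x^2\,\omega\!\int(r^x_i+\bar r^x)^2|U_j-U_i|^2\\&\le b\sum_x\mu_xg_x^2\,\hat Q_x(U)\lesssim\frac{\mathcal V}{k^2}.\end{aligned}$$
The last step uses (10) with $f(i)=e_i$.

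**Step 6: The second derivative.** Keep $f$, $u$ and $\zeta$ as in (14). Put $F_s=X_{t-s}f$, and regard its entries as vectors in the Hilbert space of square-integrable random variables. Estimate (15) holds for every start node and every time up to $T$, so $\sup_{s,i}|F_s(i)|\lesssim1/k$.

Define
$$R^2=\omega\int\sum_v\bar r^2|F_v-\bar F|^2,$$
where $v$ runs over all tails and heads. We claim that $R\lesssim1/k$.

We have $\partial_sF=LF-\Delta u$ and $F_t=0$. Using (9) and the vanishing cluster sums of $\zeta$,
$$Q_x(F)\le2\omega\int\sum_i\big\langle(r_i^2-\bar r^2)F_i+\bar r^2(F_i-\bar F),\;\zeta_i\big\rangle.$$
By (13), $|\zeta_i|^2\le\sum_{j\in\mathcal N_i}(u_j-u_i)^2$. So (10) gives $\omega\int\sum_i(r_i+\bar r)^2|\zeta_i|^2\lesssim1$. Cauchy–Schwarz now yields
$$Q_x(F)\lesssim k^{-1}\Big(\sum_i\beta_i\Big)^{1/2}+R\lesssim k^{-1}+R.$$
By (5) and (8), $kR^2\lesssim\hat Q_x(F)\lesssim k^{-1}+R$. This proves the claim.

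Finally, $Y_t=2\int P_s\Delta X_{t-s}$. The row and column sums of $\xi$ vanish, so
$$(Y_tf)(x)=2\omega\int\sum_{ij\in E}\big[2\bar r(r_i-\bar r)+(r_i-\bar r)^2\big]\,\xi_{ij}\,(F_j-\bar F).$$
For the first term in the bracket, apply (13) to $\sum_i(r_i-\bar r)\xi_{ij}$ for each head $j$, and then use Cauchy–Schwarz. For the second term, use $\mathbb E\xi_{ij}^2\le1$. This gives
$$|\mathbb E(Y_tf)(x)|\le4R\Big(\sum_ik_i\beta_i\Big)^{1/2}+4\sup_{s,j}|F_s(j)|\sum_ik_i\beta_i\lesssim\frac1k.$$
Hence $\|\mathbb EY_t\|\lesssim\sqrt{\mathcal V}/k$. Since $1/k\lesssim N/m$, all three bounds in (4) follow. □

## D. Proof of Theorem 3.3

We keep the notation of Appendix C and first show how to halve the number of edges.

**Lemma D.1.** Let $G$ have $d\le1$ and at most $m$ edges, where $C_0\Lambda N\le m\le N^2$. Then some reweighted subgraph $\tilde G$ has $\tilde d\le1$, at most $m/2$ edges, and $D_T(G,\tilde G)\lesssim N\sqrt{\mathcal V}/m$.

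*Proof.* Let $w^0$ be the rates of $G$. Let $\mathcal W$ be the compact set of nonnegative rates on the edges of $G$ that have the same row sums as $w^0$. For $w\in\mathcal W$, let $H(w)$ be the direct sum, over $t\in\delta\mathbb Z\cap[0,T]$, of the self-adjoint blocks
$$\frac1\alpha\begin{pmatrix}0&P^w_t-P_t\\(P^w_t-P_t)^*&0\end{pmatrix}.$$
With $\gamma=12C_0\Lambda/m$, choose $w\in\mathcal W$ to minimize
$$\Phi(w)=\log\operatorname{tr}e^{H(w)}+\gamma\sum_e\log(1+w_e/\delta).$$

Suppose at least $m/2$ edges have $w_e\ge\delta$. Apply Proposition C.1 to $w$. For every realization of $\Delta$, we have $w+\theta\Delta\in\mathcal W$ when $|\theta|$ is small. Along this line,
$$(\log\operatorname{tr}e^H)''\le\frac{\operatorname{tr}\big[e^H(H''+(H')^2)\big]}{\operatorname{tr}e^H}.$$
This follows by differentiating in an eigenbasis of $H$ and using $(e^a-e^b)/(a-b)\le(e^a+e^b)/2$.

By (4), the right side has expectation at most $2$ at $\theta=0$. The second derivative of the penalty is $-\gamma\sum_e\Delta_e^2/(w_e+\delta)^2$, which by (3) has expectation at most $-3$. Some realization therefore has $\Phi''<0$, contradicting minimality. So fewer than $m/2$ edges have $w_e\ge\delta$.

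The spectrum of $H(w)$ is symmetric about zero. At each grid time, this gives
$$\|P_t^w-P_t\|/\alpha\le\Phi(w)\le\Phi(w^0)=O(\Lambda^2).$$
Since $\|\partial_tP_t\|_\infty\le2$ for both flows, passing to other times costs at most $4\delta\sqrt{\mathcal V}$.

Finally, delete all edges with $w_e<\delta$. This changes the Laplacian by at most $2N\delta$ in $\|\cdot\|_\infty$. By Duhamel's formula and (1), it changes the flow by at most $2N\delta T\sqrt{\mathcal V}=2\sqrt{\mathcal V}/N$. Both additional errors are $O(N\sqrt{\mathcal V}/m)$. □

**Finite horizon:** We may assume that $G$ has an edge, and we rescale time so that $d=1$. Let $2\le T<\infty$. Apply Lemma D.1 with $m=N^2,N^2/2,\dots$, and stop once $m\le m_*$. The errors form a geometric series with sum $\lesssim N\sqrt{\mathcal V}/m_*$. Choosing $m_*=C\Lambda^CN\sqrt{\mathcal V}/\varepsilon$ gives $D_T\le\varepsilon$.

Using the horizon $2+T$, this proves Theorem 3.3 whenever $T\le\tau$.

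**Beyond the settling time:** Now let $T>\tau$. We will achieve $D_\infty\le\varepsilon$. We may assume $\sqrt{\mathcal V}/\varepsilon\le N$, since otherwise $G$ itself is sparse enough. Put
$$\eta=\varepsilon/10,\qquad l=\lceil\log_2(2\sqrt{\mathcal V}/\eta)\rceil=O(\log N),\qquad\sigma=l\tau.$$
Since $P_{\sigma}-P_\infty=(P_\tau-P_\infty)^l$, inequality (1) gives $\|P_t-P_\infty\|\le\eta$ for all $t\ge\sigma$.

Apply the finite-horizon result with accuracy $\eta$ and horizon $2+l\sigma$. The resulting graph $\tilde G$ has the required size, and
$$\|\tilde P_t-P_\infty\|\le2\eta\qquad(\sigma\le t\le l\sigma).$$
It remains to treat $t>l\sigma$.

Let $\Gamma=\tilde P_\sigma$ and $K=\ker\tilde L$. Let $n_0=\operatorname{rank}P_\infty$, which is the number of closed communicating classes of $G$. Each such class is a closed set in the subgraph $\tilde G$, so $\dim K\ge n_0$.

The idempotent $I-P_\infty$ has $N-n_0$ singular values that are at least $1$. Hence $I-\Gamma$ has $N-n_0$ singular values that are at least $1/2$. Since $I-\Gamma$ vanishes on $K$, its kernel equals $K$, and
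$$\operatorname{dist}(v,K)\le2\|(I-\Gamma)v\|\qquad\text{for all }v.$$
Now $\|\Gamma-\Gamma^2\|\le4\eta$, and $\Gamma$ fixes $K$ pointwise. It follows that
$$\operatorname{dist}(\Gamma f,K)\le8\eta\operatorname{dist}(f,K)\le\tfrac12\operatorname{dist}(f,K).$$
For $t>l\sigma$, the operator $\tilde P_{t-l\sigma}-I$ vanishes on $K$ and has norm at most $2\sqrt{\mathcal V}$. Thus $\|\tilde P_t-\Gamma^l\|\le2\sqrt{\mathcal V}\,2^{-l}\le\eta$. We conclude that $\|\tilde P_t-P_t\|\le4\eta\le\varepsilon$. □

## E. Proof of Theorem 3.5

Both constructions have $a=\lfloor N/4\rfloor$ sources and $k$ *gates* $o_1,\dots,o_k$. They encode a matrix $B\in\{0,1\}^{a\times k}$. Nodes with no other role are absorbing sinks. Source $x$ jumps *towards gate $j$* at rate $B_{xj}/k$. Its remaining rate $1-\sum_jB_{xj}/k$ is spread evenly over the sinks.

**Construction for (a):** A jump towards gate $j$ goes directly to $o_j$, which is absorbing. With $\lambda_j=1$,
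$$\lambda_j(L+\lambda_j)^{-1}(x,o_j)=\frac{B_{xj}}{2k}.$$

**Construction for (b):** Take $k=\lceil N^{1/3}\rceil$ and $\lambda_j=2^{-j}$. Give each gate its own *reservoir* of $k$ nodes. A jump from $x$ towards gate $j$ goes to node $x\bmod k$ of reservoir $j$. Each node of that reservoir jumps to $o_j$ at rate $\lambda_j$. The gate $o_j$ jumps to a uniformly chosen sink at total rate $\lambda_j$. Then
$$P_t(x,o_j)=\frac{B_{xj}}k\int_0^te^{-(t-s)}\lambda_js\,e^{-\lambda_js}\,ds,\qquad\lambda_j(L+\lambda_j)^{-1}(x,o_j)=\frac{B_{xj}}{4k(1+\lambda_j)}.$$

To bound $\|P_t\|$, split the matrix into three parts.

- The non-gate columns have column sums $O(k)$. Indeed, a source has sum at most $1$, and a reservoir node at most $1+\lceil a/k\rceil/k$. The sinks number at least $N/2$ and are interchangeable, so each has sum at most $2$. Row sums are at most $1$, so this part has norm $O(\sqrt k)$.
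- On the non-source rows, the gate columns have disjoint supports of size at most $k+1$. This part has norm at most $\sqrt{k+1}$.
- On each source row, the gate entries sum to $O(1/k)$, because $\sum_j\lambda_jse^{-\lambda_js}=O(1)$. This part has norm $O(\sqrt N/k)$.

Hence $\sup_t\|P_t\|=O(N^{1/6})=O(\sqrt N/k)$.

**Counting:** In both cases it now suffices to find a matrix $B$ for which no surrogate of size $m=\lfloor cNk/\log N\rfloor$ has error at most $\eta=\sqrt a/(24k)$. Error means the left side of the respective inequality in Theorem 3.5.

Any such surrogate satisfies
$$\lambda_j\|(L+\lambda_j)^{-1}-\tilde J(\tilde L+\lambda_j)^{-1}J\|\le\eta\qquad\text{for every }j.$$
In case (b), this follows by integrating against $\lambda_je^{-\lambda_jt}$.

Set $\hat B_{xj}=1$ if $\lambda_j[\tilde J(\tilde L+\lambda_j)^{-1}J](x,o_j)>1/(12k)$, and $\hat B_{xj}=0$ otherwise. The corresponding entry for $L$ is $0$ if $B_{xj}=0$ and at least $1/(6k)$ if $B_{xj}=1$. So $\hat B$ and $B$ differ in at most $(12k\eta)^2=a/4$ positions in each column.

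We now count the possible matrices $\hat B$. By deleting or adding unused coordinates, we may assume that $\tilde L$ has order $2m$. There are then $N^{O(m)}$ ways to choose $m$ positions containing all nonzero entries.

Fix these positions. Since $\det(\tilde L+\lambda_j)>0$, Cramer's rule shows that $\hat B$ is determined by the signs of $ak$ polynomials of degree at most $2m+1$ in $m$ real variables. Warren's theorem (Warren, 1968; in the form allowing zeros, Alon, 1995) states that $q\ge m$ polynomials of degree at most $D$ in $m$ real variables have at most $(8eDq/m)^m$ sign patterns. Thus there are only $N^{O(m)}$ possible matrices $\hat B$.

By Hoeffding's inequality, each of them is within Hamming distance $ak/4$ of at most a fraction $e^{-ak/8}$ of all matrices $B$. For small $c$ we have $N^{O(m)}e^{-ak/8}<1$, so some $B$ has no such surrogate. □
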